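# Sharp limits for monotone subinterval selection criteria in interval global optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many iterations the choice of the next subinterval can save in interval branch-and-bound with bisection and the cut-off test. The objective function has a Lipschitz gradient and a unique, interior minimizer. A selection is called monotone if it never passes over a box of the same size with a smaller lower bound and a smaller upper bound. The Moore–Skelboe rule, the RejectIndex rule and their increasing combinations are monotone.

For every such objective function, the best monotone selection needs $\Theta\big(\int(f-f^*+\delta^2)^{-n/2}\big)$ iterations to come within $\delta$ of the minimizer, in the worst case over isotone inclusion functions with first order width and second order midpoint error. For least squares problems with zero residual, natural interval extensions attain this worst case. The lower bound holds even if the minimizer is known in advance. For an explicit family of polynomials we find the exact iteration exponents of the Moore–Skelboe rule, the RejectIndex rule and the best monotone rule. In the smallest example they are $4/3$, $6/5$ and $1/3$.

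**Keywords:** Lower bounds, interval methods, global optimization, interval selection, cluster problem

## 1. Introduction

We study the problem
$$\min_{x\in X} f(x),\tag{1}$$
where the search region $X\subset\mathbb R^n$ is scaled to a cube with unit edges. Throughout, $f$ has a Lipschitz gradient and a unique global minimizer $x^*$, which lies in the interior of $X$. Put $f^*=f(x^*)$ and $\varphi=\sqrt{f-f^*}$. For a box $Y$, let $w(Y)$ be the length of its longest edge and $\operatorname{mid}Y$ its midpoint. Distances are measured in the maximum norm, and rounding errors are ignored.

**Definition 1.** An *inclusion function* assigns to each box $Y\subseteq X$ an interval $F(Y)=[\underline F(Y),\overline F(Y)]$ containing the range $f(Y)$. It is *isotone* if it preserves set inclusion. It is *midpoint accurate* if, for some constant $C$ and all $Y$,
$$w(F(Y))\le Cw(Y),\qquad |\operatorname{mid}F(Y)-f(\operatorname{mid}Y)|\le Cw(Y)^2 .$$

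**Definition 2.** An *expression* is built from constants and variables by arithmetic operations and univariate functions. Its *natural extension* replaces each operation by its exact range over the operand intervals. The expression is *smooth* if each operation has a Lipschitz gradient on the operands that it receives in the evaluation on $X$.

For an interval $G$, we write $G^2$ for the exact range of the square and $G\cdot G$ for the interval product. The method considered is the derivative free algorithm of Csendes (2001, Section 3.1).

**Algorithm**

**Step 1** Put $A_1=X$ and $k=1$, and start with an empty list $L$.

**Step 2** Halve the leading box $A_k$ across the first of its longest edges. Evaluate $F$ on both halves and add them to $L$.

**Step 3** Remove the boxes with $\underline F(Y)>\tilde f$. Here $\tilde f$ is any available upper bound on $f^*$, possibly $f^*$ itself.

**Step 4** Select $A_{k+1}$ and take it out of $L$. Increase $k$ and return to Step 2.

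A *run* is any sequence of choices in Step 4. The boxes obtainable by repeated halving are called *cells*, and $Y^j$ denotes the ancestor of depth $j$ of a cell $Y$. Cells of equal depth are translates of each other. The width of a cell equals $w(Y_n)$ and is a power of $1/2$, and every edge is at least half as long. Each width occurs at $n$ consecutive depths, and the first of these consists of cubes.

A cell is *active* if $\underline F(Y)\le f^*$. Step 3 never removes an active cell. We measure the work by
$$N(\delta)=\min\{k: A_k\subseteq x^*+[-\delta,\delta]^n\},\qquad S(\varepsilon)=\min\{k: A_k\text{ is active},\ w(A_k)\le\varepsilon\}.$$
The first quantity describes the speed of convergence to the minimizer. The second corresponds to the usual stopping criterion.

The Moore–Skelboe rule selects a box with the smallest lower bound (Skelboe, 1974). Csendes (2001) proposed maximizing
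$$p(f_k,Y)=\frac{f_k-\underline F(Y)}{\overline F(Y)-\underline F(Y)}$$
instead, where $f_k$ estimates $f^*$ and the denominator is assumed to be positive. For $f_k=f^*$ this is the *RejectIndex* $pf^*$ of Casado and García (1998). He also considered utility functions $u(p(f_k,Y),-\underline F(Y))$ and gave convergence conditions. In his tests the savings grew with the difficulty of the problem, but they vanished on many sums of squares.

Later work refined the convergence conditions (Csendes, 2004), gave a theoretical justification of the formula (Kreinovich and Csendes, 2001), and tested other criteria that use both bounds (Neveu et al., 2016). We ask how much any criterion of this kind can save.

**Definition 3.** Write $Y\prec Z$ if the cells $Y$ and $Z$ have the same depth, $\underline F(Y)<\underline F(Z)$ and $\overline F(Y)<\overline F(Z)$. A run is *monotone* if it never selects $Z$ while the list contains a cell $Y\prec Z$.

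Nothing is required of cells with different depths. A monotone run may use randomization, its whole history, the tolerance, and full knowledge of $f$, $F$ and $x^*$.

The closest quantitative results known to us are of two types. The cluster estimates of Du and Kearfott (1994) and Wechsung et al. (2014) count the boxes that cannot be discarded. Hansen et al. (1991), Bachoc et al. (2021) and Zhao (2026) describe the cost of certified Lipschitz optimization by integrals similar to ours. Both types concern the cost of *proving* optimality. They give no lower bound for a method that knows $f^*$ and needs only one good box, which is the setting of the RejectIndex.

Section 2 shows that, for monotone runs, the worst case in this setting is governed by
$$J(\delta)=\int_X\frac{dx}{(\varphi(x)+\delta)^{n}} .$$
Section 3 compares the individual rules on explicit polynomials.

Positive constants $c,C,\dots$ may depend on $f$, $F$ and the fixed parameters of a rule, but not on the tolerance or the run. The sign $\asymp$ means equality up to such constants. Asymptotic statements refer to sufficiently small $\delta$ and $\varepsilon$.

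## 2. Theoretical results

### 2.1. Monotone runs and midpoint accuracy

**Assertion 1.** The Moore–Skelboe rule is monotone. Suppose that $\min_L\underline F\le f_k\le\min_L\overline F$ at every selection, as holds for $f_k=f^*$. Then maximizing $p(f_k,Y)$ is monotone, and so is maximizing $u(p(f_k,Y),-\underline F(Y))$ for any $u$ that is strictly increasing in both arguments.

*Proof.* The first claim is clear. Let $Z$ be selected by one of the other rules. If $\underline F(Z)>f_k$, a box with the smallest lower bound would have both a larger $p$ and a larger $-\underline F$. Hence $f_k\in F(Z)$, and $\theta=p(f_k,Z)\in[0,1]$. For $Y\prec Z$ we get
$$f_k=(1-\theta)\underline F(Z)+\theta\overline F(Z)>(1-\theta)\underline F(Y)+\theta\overline F(Y).\tag{2}$$
Thus $p(f_k,Y)>\theta$, and $Y$ cannot have been in the list. □

**Lemma 1.** Let $Z$ be a leading box of a monotone run, and let $Y$ be a cell whose depth $e$ is at most that of $Z$. Suppose that for every $j\le e$ either $Y^j=Z^j$, or $Y^j$ is active and $Y^j\prec Z^j$. Then each $Y^j$ is a leading box no later than $Z^j$.

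*Proof.* We use induction on $j$, starting from $Y^0=Z^0=X$. Let $Y^j\ne Z^j$. Since $Y^{j-1}$ is halved no later than $Z^{j-1}$, the cell $Y^j$ enters the list before $Z^j$ is selected. Step 3 cannot remove it, and $Z^j$ cannot be selected while it is there. □

The next lemma is probably folklore. Expansions of this type go back at least to Chuba and Miller (1972).

**Lemma 2.** The natural extension of a smooth expression is isotone and midpoint accurate.

*Proof.* Isotonicity is clear, and constants and variables are midpoint accurate. Let $\omega$ be an operation whose operands $v$ have midpoint accurate extensions, and put $w=w(Y)$. The operand box has width $O(w)$ and midpoint $b=v(\operatorname{mid}Y)+O(w^2)$. On this box, $\omega$ differs by $O(w^2)$ from its affine Taylor polynomial at $b$. The range of that polynomial has width $O(w)$ and midpoint $\omega(b)=\omega(v(\operatorname{mid}Y))+O(w^2)$. The claim follows by induction over the expression. □

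**Lemma 3.** The function $\varphi$ is Lipschitz. For each fixed $K$, the number of cells with $w(Y)\ge\delta/2$ and $\min_Y\varphi\le Kw(Y)$ is $O(J(\delta))$.

*Proof.* Let $\Lambda$ be a Lipschitz constant of $\nabla f$. For $x$ near $x^*$, the point $x-\nabla f(x)/\Lambda$ lies in $X$, so $f^*\le f(x)-\|\nabla f(x)\|_2^2/(2\Lambda)$. Away from $x^*$, the function $\varphi$ has a positive lower bound. Hence $\|\nabla f\|\le C\varphi$ on $X$. The functions $\sqrt{f-f^*+\tau}$, $\tau>0$, therefore have uniformly bounded gradients, and their limit $\varphi$ is Lipschitz.

It follows that $\varphi+\delta\le Cw(Y)$ throughout each counted cell. The number of these cells is $\int_X\sum_{Y\ni x}\operatorname{vol}(Y)^{-1}dx$, where the sum runs over the counted cells. Almost every $x$ lies in $n$ cells of each width $w$, and each of them has volume at least $(w/2)^n$. Summing the geometric series over $w\ge(\varphi(x)+\delta)/C$ proves the claim. □

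### 2.2. A lower bound for every objective function

**Theorem 1.**

1. Every problem (1) has $2^n$ isotone, midpoint accurate inclusion functions with the following property. For each $\delta>0$, at least one of them forces
$$N(\delta)\ge16^{-n}J(\delta)$$
in every monotone run. In particular, one of them does so along a sequence $\delta\to0$.
2. If $f=f^*+\sum_{i=1}^r g_i^2$ with smooth expressions $g_i$, these inclusion functions can be taken to be natural extensions of smooth expressions for $f$.

The proof adds a term that is identically zero, but whose interval value makes the cells at the minimizer look worse than their neighbours. Let
$$D=Y_n-Y_n,$$
so that $D=[-w,w]$ on a cell of width $w$. For $T=[a,b]\subseteq[-1,1]$, put $V=T+D$ and
$$E(T)=V-V\cdot(1+D)+D\cdot(2-V)-D^2\cdot(1+T).\tag{3}$$
For a real $t\in T$, with $0$ in place of $D$, the right side is zero. Hence $0\in E(T)$.

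Consider a cell of width $w\le1$ and suppose that $b\ge-w$. Write $V=[\alpha,\beta]=[a-w,b+w]$, so that $0\le\beta\le2$. The three products in (3) are
$$[\alpha-|\alpha|w,\ \beta+\beta w],\qquad (2-\alpha)[-w,w],\qquad [0,\ w^2(1+b)].$$
With $t_+=\max(t,0)$, this gives
$$\underline E=-(\beta-\alpha)(1+w)-2w-w^2(1+b),\qquad \overline E=(\beta-\alpha)+2w+2w(w-a)_+ .$$
A translation of $T$ does not change $\beta-\alpha$, so we obtain the following property.

**(P)** If $a\le w/2$ and $b\ge-w$, then moving $T$ to the right by at least $w/2$, within $[-1,1]$, lowers $\underline E$ by at least $w^3/2$ and $\overline E$ by at least $w^2$.

For $\sigma\in\{-1,1\}^n$, let $X_\sigma=\{x\in X:\sigma_i(x_i-x_i^*)\ge0\text{ for all }i\}$. The next lemma also allows negative squares, which will be needed in Corollary 1.

**Lemma 4.** Let $f-f^*=\sum_{i=1}^rg_i^2-\sum_{i=1}^sq_i^2$ with all $g_i(x^*)=0$, and put $\gamma=(\sum g_i^2)^{1/2}$. Let $G_i$ and $Q_i$ be isotone inclusion functions of $g_i$ and $q_i$. Assume that, for some $M\ge1$ and all boxes $Y\subseteq X$,

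- $w(G_i(Y))\le Mw(Y)$, and
- $Q_i(Y)\subseteq[-Mt^2,Mt^2]$ whenever $Y\subseteq x^*+[-t,t]^n$.

If $K>(9r+32s)M^2$, then
$$F_\sigma(Y)=f^*+\sum_{i=1}^r(G_i(Y)+MD)^2-\sum_{i=1}^sQ_i(Y)^2+K\sum_{i=1}^nE\big(\sigma_i(Y_i-x_i^*)\big)\tag{4}$$
is an isotone inclusion function of $f$, and every monotone run with $F_\sigma$ satisfies
$$N(\delta)\ge8^{-n}\int_{X_\sigma}(\gamma+\delta)^{-n}dx\qquad(\delta>0).$$

*Proof.* Inclusion and isotonicity follow from (3) and (4). Reflections of the coordinates preserve the system of cells, so we write the proof for $\sigma=(1,\dots,1)$. We may assume that $N(\delta)$ is finite. Put $Z=A_{N(\delta)}$ and $z=\operatorname{mid}Z$. Note that each $g_i$ is Lipschitz with constant $M$.

1\. *A cube for each point.* For $y\in X_\sigma$, let $y'$ be the coordinatewise maximum of $y$ and $z$. Then $y'\in X$ and $\|y'-y\|\le\delta$. Let $h$ be the smallest of the numbers $1,1/2,1/4,\dots$ that is at least $2(\gamma(y)+\delta)$, and let $h=1$ if there is none. In both cases $\gamma(y)+\delta\ge h/4$. Assign to $y$ a cubic cell $Y$ of edge $h$ that contains $y'$.

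2\. *This cube is a leading box no later than $Z$.* This is clear if $h=1$. Otherwise $h\ge2\delta\ge w(Z)$, so $Y$ is not deeper than $Z$. Consider distinct ancestors $Y^j$ and $Z^j$, of width $w\ge h$.

We have $|g_i(y')|\le\gamma(y)+M\delta\le Mw$ and $|g_i(z)|\le Mw$. On both cells, therefore, $G_i+MD$ contains zero and has width at most $3Mw$. Its square has lower endpoint $0$ and upper endpoint at most $9M^2w^2$. In particular, $Y^j$ is active by (4).

Since $Z^j\subseteq x^*+[-2w,2w]^n$, we have $Q_i(Z^j)^2\subseteq[0,16M^2w^4]$. The endpoints of $Q_i(Y^j)^2$ are nonnegative.

Finally, $z$ is interior to $Z^j$ and $y'\ge z$. Each edge of $Y^j$ thus equals the corresponding edge of $Z^j$ or is a translate of it to the right by at least $w/2$. At least one edge is translated. As $\delta\le w/2$, the intervals $Z^j_i-x_i^*$ satisfy the hypothesis of (P). Consequently
$$\underline F_\sigma(Y^j)-\underline F_\sigma(Z^j)\le16sM^2w^4-Kw^3/2<0,$$
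$$\overline F_\sigma(Y^j)-\overline F_\sigma(Z^j)\le9rM^2w^2+16sM^2w^4-Kw^2<0 .$$
So $Y^j\prec Z^j$, and Lemma 1 applies.

3\. *Counting.* The points assigned to a cube of edge $h<1$ lie within $\delta\le h/2$ of it. They occupy volume at most $(2h)^n$, and this also holds for $h=1$. At these points $(\gamma+\delta)^{-n}\le(4/h)^n$. Each of the first $N(\delta)$ leading boxes thus accounts for at most $8^n$ of the integral. □

*Proof of Theorem 1.* We apply Lemma 4 with $s=0$, so that $\gamma=\varphi$. One of the $2^n$ sets $X_\sigma$ carries at least $2^{-n}J(\delta)$ of the integral, which gives the bound. For part 2, take the natural extensions of the $g_i$ and use Lemma 2.

For part 1, take $r=1$, $g_1=\varphi$ and the exact range $G_1(Y)=\varphi(Y)=[\alpha,\beta]$. This is admissible by Lemma 3, and it remains to check midpoint accuracy. Lemma 2 covers the terms $E$. With $w=w(Y)$ and $t=Mw(Y_n)$, the square in (4) is $[(\alpha-t)_+^2,(\beta+t)^2]$. Since $\beta-\alpha=O(w)$, its width is $O(w)$ and its midpoint is $(\alpha^2+\beta^2)/2+O(w^2)$. By Taylor's formula,
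$$\frac{\alpha^2+\beta^2}{2}=\frac{\min_Yf+\max_Yf}{2}-f^*=f(\operatorname{mid}Y)-f^*+O(w^2).\qquad\square$$

### 2.3. A criterion that attains the bound

Consider the monotone rule that selects a box minimizing
$$\operatorname{mid}F(Y)-Bw(Y)^2.\tag{5}$$
This is the quasi-lower bound of Dym (2020), with $\operatorname{mid}F(Y)$ in place of the function value at the centre. We use it only for selection, so a poor choice of $B$ cannot cause the minimizer to be discarded.

**Theorem 2.** Let $F$ be midpoint accurate, and let $B$ be sufficiently large, depending on $f$ and $F$.

1. Rule (5) gives $N(\delta)=O(J(\delta))$.
2. Assume also that the lower bounds have a first order error: for some $a_0>0$,
$$\underline F(Y)\le\min_Yf-a_0w(Y)\quad\text{for all cells }Y.\tag{6}$$
Then for every small $\varepsilon$ there is a monotone run with
$$S(\varepsilon)\le CJ(\sqrt\varepsilon)\le C'\sqrt{S_{MS}(\varepsilon)},$$
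where $S_{MS}$ is the iteration count of the Moore–Skelboe rule.

*Proof.* 1. Choose $C_0>0$ such that $|\operatorname{mid}F(Y)-f(\operatorname{mid}Y)|\le C_0w(Y)^2$ for all cells, and $\operatorname{mid}F(W)\le f^*+C_0w(W)^2$ for all cells $W\ni x^*$. Let $B\ge2C_0$.

Fix a chain of cells containing $x^*$, from $X$ down to the first cell of width at most $\delta$. Until the last of them is selected, each selected box $A$ is compared with a member $W$ of the chain. Hence
$$\varphi(\operatorname{mid}A)^2-(B+C_0)w(A)^2\le-(B-C_0)w(W)^2 .$$
This implies $\varphi(\operatorname{mid}A)\le\sqrt{2B}\,w(A)$ and $w(W)^2\le3w(A)^2$. Widths are powers of $1/2$, so $w(A)\ge w(W)>\delta/2$. By Lemma 3 there are only $O(J(\delta))$ such cells $A$.

2\. Follow (5) until the first leading box $A$ of width at most $\eta\sqrt\varepsilon$, where $\eta<1$ is a small constant. By the argument above, this takes $O(J(\eta\sqrt\varepsilon))=O(J(\sqrt\varepsilon))$ iterations, and $f-f^*\le C\eta^2\varepsilon\le a_0\varepsilon/2$ on $A$. By (6), all cells in $A$ of width above $\varepsilon/2$ are active.

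From then on, always select the half of the last leading box with the smaller $\operatorname{mid}F$. The two halves are the only generated cells of their depth, so the run stays monotone. It stops after $O(\log(1/\varepsilon))$ further iterations. Since $\varphi(x)\le C\|x-x^*\|$, we have $J(\sqrt\varepsilon)\ge c\log(1/\varepsilon)$, and the first inequality follows.

When the Moore–Skelboe rule stops, the leading box, the listed boxes and the discarded boxes divide $X$ into $S_{MS}(\varepsilon)$ cells. The leading box has $\underline F\ge f^*-C\varepsilon$, and hence so do all the others. By (6), each of these cells satisfies $a_0w(Y)\le\varphi(x)^2+C\varepsilon$ for all $x\in Y$. Integrating over the cells gives
$$\int_X(\varphi+\sqrt\varepsilon)^{-2n}dx\le C\,S_{MS}(\varepsilon).\tag{7}$$
By the Cauchy–Schwarz inequality, the left side is at least $J(\sqrt\varepsilon)^2$. □

**Corollary 1.** Let $f$ be a polynomial whose Hessian at $x^*$ has a kernel of dimension $d$. If $d=0$, the natural extension of every smooth expression for $f$ admits a monotone run with $N(\delta)=O(\log(1/\delta))$. If $d\ge1$, there is a polynomial expression for $f$ whose natural extension forces $N(\delta)\ge c\,\delta^{-d/2}$ in every monotone run, for all small $\delta$.

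*Proof.* If $d=0$, then $\varphi(x)\ge c\|x-x^*\|$. Hence $J(\delta)=O(\log(1/\delta))$, and Theorem 2 applies.

Let $d\ge1$, and expand $f-f^*$ in $t=x-x^*$. The quadratic part is $\sum_{i=1}^{n-d}\ell_i^2$ with independent linear forms $\ell_i$. The cubic part vanishes on the kernel, because $x^*$ is an interior minimizer. It therefore equals $2\sum\ell_ib_i$ with quadratic forms $b_i$.

Every monomial of $f-f^*-\sum(\ell_i+b_i)^2$ now has degree at least four. Write it as $4vv'=(v+v')^2-(v-v')^2$, with monomials $v,v'$ of degree at least two. Lemma 4 applies to the natural extensions of these polynomials in $t$, and $\gamma\le C(\sum|\ell_i(t)|+\|t\|^2)$.

Choose $\sigma$ so that the corresponding closed orthant meets the kernel in a set of positive $d$-dimensional measure. This set contains at least $c\delta^{-d/2}$ points of norm at most $\sqrt\delta$ with mutual distances at least $2\delta$. Attach to each a cube of edge $\delta$ extending in the direction $\sigma$. Translated by $x^*$, these cubes are disjoint subsets of $X_\sigma$ on which $\gamma\le C\delta$. Each contributes at least a positive constant to the integral in Lemma 4. □

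**Remark 1.** For a quadratically convergent inclusion function, every active cell has $\min_Y\varphi\le Cw(Y)$. By Lemma 3, simply processing all active cells depth by depth then gives $N(\delta)=O(J(\delta))$. Monotone selection can thus give a natural extension the guarantee that a centred form has without any selection strategy. By Theorem 1, no better guarantee is possible for any zero residual least squares problem of the form (1).

## 3. A family of test problems

The inclusion functions (4) were designed around the minimizer. We now show that the same obstruction occurs for an ordinary formula and the usual stopping criterion. Let $n\ge2$, let $m\ge3$ be odd, and consider
$$f(x)=x_1^2+\sum_{i=2}^n(x_1-x_i^m)^2,\qquad X=[-\tfrac12,\tfrac12]^n.\tag{8}$$
Here $x^*=0$ and $f^*=0$. With $G_1=Y_1$ and $G_i=Y_1-Y_i^m$ for $i\ge2$, we use the two natural extensions
$$F_0=\sum_{i=1}^nG_i\cdot G_i,\qquad F_1=F_0+(Y_n-Y_n).$$
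The second adds the simplest first order dependency error. It satisfies (6) with $a_0=1$. Put
$$\psi(x)=\max(|x_1|,|x_2|^m,\dots,|x_n|^m),\qquad \nu=1+\frac{n-1}{m}<n .$$

The function $\psi$ is Lipschitz, $\psi\asymp\varphi$, and $\operatorname{vol}\{\psi\le t\}\asymp t^\nu$ for $t\le1$. Hence $J(\delta)\asymp\delta^{\nu-n}$. Comparing volumes and summing over the widths gives, for fixed $K$ and $0<\theta\le1$,
$$\#\{\text{cells }Y:\ w(Y)>\varepsilon,\ \psi\le Kw(Y)^\theta\text{ on }Y\}=O(\varepsilon^{\theta\nu-n}).\tag{9}$$

If $G=[g-r,g+r]$, then $G\cdot G$ has midpoint $g^2+r\min(|g|,r)$, and its lower endpoint is at least $g^2/2-r^2$. On a cell $Y\ne X$ of width $w$, all $G_i$ have radius $O(w)$, and $|\operatorname{mid}G_1|\ge w/4$. Therefore, for every $x\in Y$,
$$\underline F_0(Y)\ge c\psi(x)^2-Cw^2,\qquad \operatorname{mid}F_0(Y)\asymp\psi(x)^2+w^2.\tag{10}$$
In particular, $\psi\le Cw$ on active cells for $F_0$, and $\psi\le C\sqrt w$ on active cells for $F_1$.

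**Lemma 5.** Let $\rho$ be a power of $1/2$ such that $h=2(4\rho)^m\le\rho$. Let $Z$ be an active leading box of a monotone run for $F_0$ or $F_1$, with $\psi\le\rho^m$ on $Z$. Put $R=[0,h]\times[\rho,2\rho]^{n-1}$, and replace $R$ by $-R$ if $Z_1\subseteq(-\infty,0]$.

Then every cubic cell $Y\subseteq R$ of edge $h$ satisfies the hypothesis of Lemma 1, and so it is selected before $Z$. The number of these cubes is $(\rho/h)^{n-1}\asymp h^{\nu-n}$.

*Proof.* Both inclusion functions are invariant under $Y\mapsto-Y$, so assume $Z_1\subseteq[0,\rho^m]$. As $\rho^m<h$, the cell $Z$ is deeper than $Y$. For $j\ge1$ up to the depth of $Y$, the cells $Y^j$ and $Z^j$ have the same first edge $[0,H]$, where $H\ge h$. For $i\ge2$, the edge $Y^j_i$ equals $Z^j_i$ or lies to its right. We show that in the second case both endpoints of $G_i\cdot G_i$ are strictly smaller on $Y^j$.

In that case $Y_i^j=[l,u]\subseteq[0,1/2]$ and $u-l\le2H$. If $l=0$, then $u^m\le u/4\le H/2$. If $l>0$, then $u\le2l\le4\rho$, and again $u^m\le H/2$. Hence $G_i=[-u^m,H-l^m]$ and
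$$G_i\cdot G_i=\big[-u^m(H-l^m),\ (H-l^m)^2\big].\tag{11}$$

Formula (11) also holds for all translates of $[l,u]$ to the left within $[0,1/2]$. Its upper endpoint decreases strictly as the edge moves to the right. So does its lower endpoint, whose derivative under translation is
$$-mu^{m-1}(H-l^m-ul^{m-1})<-mu^{m-1}(H-2u^m)\le0 .$$
This settles the case $Z_i^j\subseteq[0,1/2]$.

If $Z_i^j\subseteq[-1/2,0]$, then $G_i(Z^j)$ is nonnegative and its upper endpoint exceeds $H$. Its product with itself has a nonnegative lower endpoint and an upper endpoint above $H^2$. Both exceed the corresponding endpoints in (11).

Thus $Y^j=Z^j$ or $Y^j\prec Z^j$. By isotonicity $Z^j$ is active, and hence so is $Y^j$. □

### 3.1. An inclusion function for which monotone selection gains nothing

**Theorem 3.** For problem (8) with $F_0$, every monotone run has $S(\varepsilon)\ge c\,\varepsilon^{-(n-\nu)}$. Every run that selects only active boxes has $S(\varepsilon)\le C\varepsilon^{-(n-\nu)}$.

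*Proof.* The upper bound is (9) with $\theta=1$. If a run stops, then $\psi\le C\varepsilon$ on its last leading box. Lemma 5 applies with $h\asymp\rho^m\asymp\varepsilon$. □

So no monotone rule improves on the exhaustive processing of active boxes by more than a constant factor. This extends the observation of Csendes (2001) about sums of squares, on these problems, from one criterion to the whole class.

**Remark 2.** If $G_i\cdot G_i$ is replaced by $G_i^2$, the lower endpoint in (11) becomes zero and the upper endpoint is unchanged. Theorem 3 then holds, with the same proof, for monotone runs that also prefer the smaller upper bound among cells with equal depth and equal lower bound.

### 3.2. Exact exponents with first order overestimation

**Theorem 4.** Consider problem (8) with $F_1$, and put $\kappa=m/(2m-1)$. Ties may be broken arbitrarily.

1. The Moore–Skelboe rule has $S(\varepsilon)\asymp\varepsilon^{-(n-\nu/2)}$.
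2. The RejectIndex rule with the exact value $f^*$ has $S(\varepsilon)\asymp\varepsilon^{-(n-\kappa\nu)}$.
3. The minimum of $S(\varepsilon)$ over all monotone runs is of exact order $\varepsilon^{-(n-\nu)/2}$.
4. There is a $c>0$ such that every monotone run that stops with at most $c\,\varepsilon^{-(n-\nu)/2}$ boxes in its list has $S(\varepsilon)\ge c\,\varepsilon^{-(n-\nu/2)}$.

*Proof.* 1. The rule selects only active boxes, so (9) with $\theta=1/2$ gives the upper bound. For the lower bound, restrict the integral in (7) to $\{\psi\le\sqrt\varepsilon\}$.

2\. We have $pf^*=1/2-I$, where $I(Y)=\operatorname{mid}F_0(Y)/w(F_1(Y))$. The rule minimizes $I$. A cell is active exactly when $I\le1/2$, so only active boxes are selected. Since $w(F_1(Y))\asymp w(Y)$, (10) gives
$$c_1\Big(\frac{\psi(x)^2}{w(Y)}+w(Y)\Big)\le I(Y)\le C_1\Big(\frac{\psi(x)^2}{w(Y)}+w(Y)\Big)\qquad(x\in Y\ne X).\tag{12}$$

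*Upper bound.* We claim that every leading box $A$ satisfies
$$\psi\le C_2\,w(A)^\kappa\quad\text{on }A.\tag{13}$$
This is clear if $0\in A$. Otherwise $A$ is a proper subcell of one of the $2^n$ cubes of edge $1/2$. When $A$ is selected, the list contains a subcell $W$ of the same cube with $0\in W$. The point $z=\operatorname{mid}A$ is not in $W$, so $w(W)\le2\|z\|\le2\psi(z)^{1/m}$. By (12),
$$c_1\psi(z)^2/w(A)\le I(A)\le I(W)\le C_1w(W)\le2C_1\psi(z)^{1/m}.$$
Hence $\psi(z)\le Cw(A)^\kappa$. As $\psi$ is Lipschitz and $\kappa<1$, (13) follows. Now apply (9) with $\theta=\kappa$.

*Lower bound.* Let $Z$ be the last leading box, and let $\rho$ be the smallest power of $1/2$ with $\rho^m\ge C_2\varepsilon^\kappa$. Lemma 5 applies by (13) and Assertion 1. We have
$$h\asymp\varepsilon^\kappa,\qquad h^2\asymp\rho\varepsilon,\qquad h/\rho\to0,\qquad\varepsilon/h\to0 .$$
Let $j_0$ be the depth of the cubes of edge $\rho$. Let $Z^*$ maximize $I$ among $Z^{j_0},Z^{j_0+1},\dots,Z$. Then $c_1\rho\le I(Z^*)\le1/2$.

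On $R$ we have $\psi\le h$. If $C_3$ is a large constant and $\varepsilon$ is small, every cell $U\subseteq R$ with $C_3\varepsilon\le w(U)\le h$ therefore satisfies
$$I(U)\le C_1\Big(\frac{h^2}{C_3\varepsilon}+h\Big)<c_1\rho\le I(Z^*).$$

Fix such a cell $U$, and consider an ancestor $U^j$ with $j\ge j_0$. Either $U^j$ is again such a cell, or it is an ancestor of one of the cubes in Lemma 5. In the second case $U^j\ne Z^j$, because their second edges have disjoint interiors. Then $U^j\prec Z^j$, and (2) gives $I(U^j)<I(Z^j)\le I(Z^*)$. In both cases $I(U^j)<I(Z^*)$, and $U^j$ is active.

By Lemma 1, $U^{j_0}$ is selected before $Z^{j_0}$, and hence before $Z^*$. Whenever $U^j$ is selected before $Z^*$, the next cell $U^{j+1}$ enters the list with a smaller value of $I$ than $Z^*$. It too must be selected before $Z^*$. (This is the usual bottleneck argument for best-first search; see Dechter and Pearl, 1985.) So every such $U$ is selected. Counting those of width between $C_3\varepsilon$ and $2C_3\varepsilon$ gives
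$$S(\varepsilon)\ge c\operatorname{vol}(R)\,\varepsilon^{-n}\asymp h^\nu\varepsilon^{-n}\asymp\varepsilon^{\kappa\nu-n}.$$

3\. Theorem 2 gives the upper bound. In any run that stops, $\psi\le C\sqrt\varepsilon$ on the last leading box. Lemma 5 with $h\asymp\sqrt\varepsilon$ gives the lower bound.

4\. Use the cubes from part 3. Their number is of order $\varepsilon^{-(n-\nu)/2}$, all of them have been selected, and none contains the last leading box. If $c$ is small, at least half of them contain no box of the final list.

On $R$ we have $f\le C\varepsilon$, so by (6) all cells in $R$ of width at least $C\varepsilon$ are active. In a cube that contains no listed box, all these cells must have been leading boxes, by induction on the depth. Each such cube has therefore cost at least a constant times $(h/\varepsilon)^n\asymp\varepsilon^{-n/2}$ iterations. Multiplying by the number of these cubes proves the claim. □

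**Table I.** The exponent $e$ in $S(\varepsilon)\asymp\varepsilon^{-e}$ for problem (8) with $F_1$, as given by Theorem 4.

| $n$ | $m$ | Moore–Skelboe | RejectIndex | best monotone rule |
|---|---|---|---|---|
| 2 | 3 | 4/3 | 6/5 | 1/3 |
| 2 | 5 | 7/5 | 4/3 | 2/5 |
| 4 | 3 | 3 | 14/5 | 1 |
| $n$ | $\to\infty$ | $n-1/2$ | $n-1/2$ | $(n-1)/2$ |

The RejectIndex saves a factor of order $\varepsilon^{-\nu/(4m-2)}$ over the Moore–Skelboe rule. As $m$ grows the problems become harder, yet this exponent tends to zero. The growth of the savings with the difficulty, seen in the tests of Csendes (2001), is therefore not a general law. The best monotone rule saves a factor of order $\varepsilon^{-n/2}$ for every $m$.

The ratio of the best exponent to the Moore–Skelboe exponent tends to $1/2$ as $m,n\to\infty$. Hence the square root in Theorem 2 cannot be replaced by a smaller power that is valid in all dimensions.

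## 4. Summary and conclusions

For bisection with the cut-off test and a unique interior minimizer, $J(\delta)$ is the exact order of work that monotone selection can guarantee with midpoint accurate inclusion functions. This holds for each objective function with a Lipschitz gradient. No increasing utility function, and no estimate $f_k$ in the range of Assertion 1, can improve the guarantee. For polynomials, a logarithmic iteration count can be guaranteed for every smooth way of writing the function exactly when the Hessian at the minimizer is nonsingular.

On the family (8) with first order overestimation, the RejectIndex falls short of the best monotone rule by a power of the tolerance. Any monotone rule that gains more than a constant factor over the Moore–Skelboe rule there needs a list of at least order $\varepsilon^{-(n-\nu)/2}$.

Two questions remain open. We do not know whether natural extensions attain the full bound of Theorem 1 for every polynomial, since part 2 uses a sum of squares representation. Our lower bounds also do not cover the monotonicity test, the concavity test or interval Newton steps, which can remove active cells.
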